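# The Minimum-Norm Primal–Dual Equilibrium of a Monotone Scenario Game Need Not Be Probably Approximately Correct

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider monotone games in which all agents hedge against the worst of $M$ sampled scenarios of a common cost. Fele and Margellos compute an equilibrium by adding a coordinator who weights the scenarios, and break ties by minimizing the joint norm of strategies and weights. They state an *a priori* robustness certificate for non-degenerate games. We show that it fails for this selection. In one fixed smooth, monotone, non-degenerate game with three scalar agents, almost surely for all large $M$, a new scenario destroys the selected equilibrium with probability one. We then prove that the selection is universal. Any learning rule on a finite scenario set that accepts its own sample is reproduced exactly, on all samples of two or more distinct scenarios, by a monotone two-agent game of fixed dimension. This persists when the norm of the weights is replaced by any continuous, symmetric, strictly convex function. As a consequence, their *a posteriori* certificate is optimal, for compression sets of size at least two, up to a second-order term in the confidence parameter. Three is the critical dimension: with two decision variables an *a priori* certificate always holds.

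## I. Introduction

The scenario approach bounds the probability that a decision computed from data is invalidated by a new observation. For convex programs this bound is available *a priori*, since the number of scenarios that determine the solution is limited by the number of decision variables [2], [3]. Such certificates have been extended to games with a unique variational equilibrium [4], [5]. For entire solution sets, *a posteriori* certificates are given in [6].

Fele and Margellos [1] allow for monotone games with multiple equilibria. Following [7], they introduce a coordinator who places weights $y$ on the scenarios. Following [8], their decentralized algorithm selects the equilibrium $(x,y)$ of minimum norm. They attach two certificates to $x$. The *a posteriori* one [1, Thm. 8] builds on [9] and depends on the size of a compression set. The *a priori* one [1, Thm. 9] replaces this size by $(n+1)N$, for non-degenerate games with $N$ agents and $n$ variables per agent. Subsequent theory gives sharper bounds for decision rules that are stable under the addition and removal of scenarios [11]–[13]. It is then natural to ask whether the certificates of [1] can be sharpened too.

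In this paper we show that the obstacle is the tie-break itself. The norm of the weights depends on the entire sample, and a game can pass this dependence on to the strategies. Our contributions are as follows.

1) We construct a smooth, monotone, non-degenerate game with three scalar agents and a fixed distribution. Almost surely, for all large $M$, the selected equilibrium has violation probability one (Theorem 4). Hence [1, Thm. 9] is false for the selection constructed in [1]. The same game has an equilibrium with violation probability zero.

2) We show that two-agent monotone games of fixed dimension reproduce every learning rule on a finite scenario set that accepts its own sample, on all samples of two or more distinct scenarios (Theorem 6). Both the violated scenarios and the compression sets of size at least two are reproduced. This holds for every continuous, symmetric, strictly convex penalty on the weights, however small. It implies that [1, Thm. 8] is essentially unimprovable for compression sets of size at least two (Corollary 7).

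3) We prove that such examples need at least three decision variables, and that they can be neither potential nor strongly monotone (Theorem 8).

The closest earlier examples are the following. A *non-convex* program with unboundedly many support constraints is given in [14]. Berger and Jungers [15], inspired by [16], obtain a convex planar program of infinite VC dimension by taking convex hulls of points on a circle. We borrow this device, but their program is probably approximately correct (PAC). Calafiore [13] represents *ordered* rules, which are stable, by linear programs of unrestricted dimension; Theorem 6 needs no stability and keeps the dimension fixed. For abstract compression schemes, tightness of the classical bound up to constants goes back to [10]. What Corollary 7 contributes is its realization by monotone games. Solutions that overfit their sample are also known in stochastic convex optimization, in growing dimension [17], [18].

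Like [1], we are concerned with exact equilibria. Our examples are constructed for the purpose, and the gain from deviating in them can be very small.

Section II introduces the game and states the results. Section III presents the mechanism behind both constructions, and Section IV proves the negative results. Section V proves Theorem 8. Section VI gives an example that can be checked by hand, and Section VII concludes the paper.

## II. Scenario based multi-agent game

### A. Gaming set-up

Agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^n$. We write $x=(x_i)_i$ and $\mathcal X=\prod_i\mathcal X_i$. A *multisample* is a finite list $S=(\theta_1,\dots,\theta_M)$ of scenarios from a set $\Theta$. Given $S$, agent $i$ minimizes
$$f_i(x)+G_S(x),\qquad G_S(x)=\max_{m}g(x,\theta_m).$$
Let $\Omega(S)$ be the set of Nash equilibria (NE), and let $F=(\nabla_{x_i}f_i)_i$.

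**Assumption 1.** Each $\mathcal X_i$ is nonempty, compact and convex. The functions $f_i$ and $g(\cdot,\theta)$ are twice continuously differentiable on $\mathbb R^{nN}$, and $f_i+g(\cdot,\theta)$ is convex in $x_i$. There are constants with $\chi^f+\chi^g\ge0$ such that, for all $x,x',\theta$,
$$(F(x)-F(x'))^\top(x-x')\ge\chi^f\|x-x'\|^2,$$
$$(\nabla g(x,\theta)-\nabla g(x',\theta))^\top(x-x')\ge\chi^g\|x-x'\|^2 .$$

This implies the standing assumption of [1]. Let $\Delta$ be the simplex in $\mathbb R^M$. The equilibria of the game augmented with the coordinator form the set $Z(S)$ of pairs $(x,y)\in\mathcal X\times\Delta$ such that
$$\begin{aligned}&(x'-x)^\top\Big(F(x)+\sum_m y_m\nabla g(x,\theta_m)\Big)\ge0\quad\forall x'\in\mathcal X,\\ &\sum_m y_m\,g(x,\theta_m)=G_S(x).\end{aligned}\tag{1}$$
This is a monotone variational inequality. Its solution set $Z(S)$ is nonempty, compact and convex, and $x\in\Omega(S)$ for every $(x,y)\in Z(S)$; see [1, Prop. 12, Lemma 14] and [20, Cor. 2.2.5, Thm. 2.3.5].

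**Definition 2 (Selection).** A *penalty* $\rho$ consists of a continuous, strictly convex, permutation-invariant function on the simplex of each dimension. We let $\Phi_\rho(S)$ be the $x$-component of the minimizer of $\|x\|^2+\rho(y)$ over $Z(S)$. For $\rho(y)=\|y\|^2$ we write $\Phi$.

The mapping $\Phi$ is the one defined by the limit of [1, Algorithm 1]. Other penalties include $\|y\|^2$ multiplied by any positive constant, and the negative entropy.

### B. Problem statement

Let the scenarios be i.i.d. with law $\mathbb P$, and let $S+\theta$ denote $S$ with $\theta$ appended. For $x\in\Omega(S)$, the *violation probability* and the probability of cost deterioration are
$$V(x)=\mathbb P\{\theta: x\notin\Omega(S+\theta)\},\qquad V_c(x)=\mathbb P\{\theta: g(x,\theta)>G_S(x)\}.$$
If $g(x,\theta)\le G_S(x)$, then appending $\theta$ leaves the costs at $x$ unchanged and lowers no other cost. Hence $V\le V_c$. As in [1], events of this kind are assumed measurable.

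**Definition 3.** Fix a selection. A scenario of $S$ is a *support sample* if its removal changes the selected equilibrium; a lone scenario counts as one. A nonempty sublist is a *compression set* if it yields the same selected equilibrium as $S$. The game is *non-degenerate* if, for every $M$, the support samples almost surely form a compression set.

Let $\beta\in(0,1)$, and let $\varepsilon(\cdot)$ satisfy
$$\varepsilon(M)=1,\qquad\sum_{k=0}^{M-1}\binom Mk(1-\varepsilon(k))^{M-k}=\beta. \tag{2}$$
The usual choice makes all terms equal to $\beta/M$. The two certificates of [1] assert that, with confidence at least $1-\beta$:

- $V(\Phi(S))\le\varepsilon(d^*)$, where $d^*$ is the size of a compression set [1, Thm. 8];
- $V(\Phi(S))\le\varepsilon((n+1)N)$, if the game is non-degenerate [1, Thm. 9].

We ask how far each of them can be improved.

### C. Main results

#### 1) Failure of the *a priori* certificate

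**Theorem 4.** For every $\eta\in(0,1)$ there are an atomless law $\mathbb P$ on a compact set $\Theta\subset\mathbb R$ and a game with $N=3$, $n=1$ that satisfies Assumption 1 with $\chi^f=\chi^g=0$. The $f_i$ are bilinear, and $g$ is jointly continuous, convex in $x$ and $C^\infty$ in $x$. For an i.i.d. sequence $\theta_1,\theta_2,\dots$ the following hold.

(i) The game is non-degenerate for $\Phi$.

(ii) With probability at least $1-\eta$, simultaneously for all $M\ge2$, all $M$ scenarios are support samples and
$$V\big(\Phi(\theta_1,\dots,\theta_M)\big)=1 .$$
With probability one, this holds for all sufficiently large $M$.

(iii) The point $x^\circ=(0,1,0)$ is an NE with $V(x^\circ)=0$ whenever the multisample contains scenarios of both signs.

Here $(n+1)N=6$, and the usual choice in (2) gives $\varepsilon(6)<1$ for $M\ge7$. Taking $\eta<1-\beta$ contradicts [1, Thm. 9]. Since $V\le V_c$, it also contradicts the second part of [1, Cor. 10]. No bound that tends to zero with $M$ can replace them, even one allowed to depend on the game and on $\mathbb P$.

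The proof in [1] counts the support constraints of a convex program in which the opponents' strategies and the centre of regularization are frozen at $x^*=\Phi(S)$. That program tests whether $x^*$ is still *an* equilibrium after a scenario is removed. It does not test whether $x^*$ is still the *selected* one.

#### 2) Universality of the selection

**Definition 5 (Learning rule).** Let $\Theta=\{1,\dots,H\}$ with $H\ge3$. A *learning rule* consists of finitely many labels $\ell$, an acceptance set $\Theta_\ell\subseteq\Theta$ for each label, and a map $\mathcal L$ from the subsets $S\subseteq\Theta$ with $|S|\ge2$ to labels, such that $S\subseteq\Theta_{\mathcal L(S)}$.

**Theorem 6.** For every penalty $\rho$ and every learning rule, there are a game with $N=2$, $n=6$ and distinct points $x^\ell\in\mathcal X$ with the following properties. The game satisfies Assumption 1 with $\chi^f=\chi^g=0$, has bilinear $f_1=-f_2$, and has polytopic strategy sets. For all $S\subseteq\Theta$ with $|S|\ge2$ and all $\theta\in\Theta$:

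(i) $\Phi_\rho(S)=x^{\mathcal L(S)}$;

(ii) $\Phi_\rho(S)\in\Omega(S+\theta)$ if and only if $\theta\in\Theta_{\mathcal L(S)}$;

(iii) $\Phi_\rho(\{\theta\})$ is none of the points $x^\ell$.

Thus, on such samples, monotonicity and fixed dimension impose no structure on the selection beyond acceptance of the observed scenarios.

**Corollary 7.** Fix a penalty $\rho$, $M\ge3$ and $\eta\in(0,1)$. In each statement below, the game is as in Theorem 6 and $\mathbb P$ is uniform on a finite set.

(i) There is a game with $\mathbb P^M\{V(\Phi_\rho(S))\ge1-\eta\}\ge1-\eta$.

(ii) For any $\varepsilon:\{0,\dots,M\}\to[0,1]$, put $\beta_\varepsilon=\sum_{k=2}^{M-1}\binom Mk(1-\varepsilon(k))^{M-k}$. There is a game with
$$\mathbb P^M\{V(\Phi_\rho(S))>\varepsilon(d^*)\}\ge1-e^{-\beta_\varepsilon}-\eta,$$
where $d^*$ is the smallest size of a compression set.

A certificate $\varepsilon(d^*)$ that holds for all games with confidence $1-\beta$ must therefore satisfy $\beta_\varepsilon\le-\ln(1-\beta)=\beta+O(\beta^2)$. Up to the terms $k=0,1$ and the second-order correction, condition (2) is necessary. The games in Corollary 7 are not claimed to be non-degenerate, which [1, Thm. 8] does not require.

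#### 3) Games that admit an *a priori* certificate

**Theorem 8.** Consider Assumption 1. Fix a penalty $\rho$, $\epsilon\in(0,1)$ and $M\ge nN+1$.

(i) If $\chi^f+\chi^g>0$, or if $F$ is a gradient, then
$$\mathbb P^M\{V(\Phi_\rho(S))>\epsilon\}\le\binom{M}{nN+1}(1-\epsilon)^{M-nN-1}.$$

(ii) If $nN=2$, then
$$\mathbb P^M\{V(\Phi_\rho(S))>\epsilon\}\le5\binom M3(1-\epsilon/2)^{M-3}.$$

Non-degeneracy is not required. The case $nN=1$ is covered by (i), so the dimension in Theorem 4 is the smallest possible. Part (i) follows from standard arguments and is included to delimit the examples. It covers the electric vehicle game of [1] when the price slopes are positive.

## III. Steering the equilibrium selection

For a nonempty compact convex set $K\subset\mathbb R^2$ with support function $\sigma_K$, define
$$\varphi_K(v)=\int_{\|\xi\|=1}\Lambda\big(\xi^\top v-\sigma_K(\xi)\big)\,d\xi .$$
Here $\Lambda$ is a fixed convex $C^\infty$ function that is zero on $(-\infty,0]$ and positive elsewhere. Then $\varphi_K$ is convex, $C^\infty$ and nonnegative, and it vanishes exactly on $K$. It is jointly continuous in $v$ and $K$, for the Hausdorff distance.

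Both constructions use games of the following form. Write $x=(v,w)$.

- Agent $N$ chooses $w$ in a polytope $\mathcal W\subset\mathbb R^r$ containing $0$.
- The vector $v$ lies in a rectangle $\mathcal R\subset\mathbb R^2$. It is chosen either by one agent or by two scalar agents.

Given a matrix $\Gamma$, vectors $\alpha_\theta\in\mathbb R^r$, and nonempty compact convex sets $K_\theta\subset\operatorname{int}\mathcal R$, set
$$\begin{aligned}&f_N=w^\top\Gamma v,\qquad f_i=-w^\top\Gamma v\quad(i<N),\\ &g(x,\theta)=\alpha_\theta^\top w+\varphi_{K_\theta}(v).\end{aligned}\tag{3}$$
The map $F=(-\Gamma^\top w,\Gamma v)$ is skew and $g$ is convex in $x$. Hence Assumption 1 holds with $\chi^f=\chi^g=0$.

Let $\mathcal W^*=\{p:p^\top w\ge0\ \forall w\in\mathcal W\}$ and $\alpha(y)=\sum_my_m\alpha_{\theta_m}$. Fix a closed convex set $K$ containing all the $K_\theta$, and consider
$$\min_{v\in K,\ y\in\Delta}\ \|v\|^2+\rho(y)\quad\text{subject to}\quad\alpha(y)+\Gamma v\in\mathcal W^*. \tag{4}$$
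The sets $K_\theta$ do not appear in (4). We may therefore solve (4) first, and then fit the sets $K_\theta$ around its solutions.

**Lemma 9.** Suppose that $(v^*,y^*)$ solves (4) and that $v^*\in K_{\theta_m}$ for all $m$. Then $\Phi_\rho(S)=(v^*,0)$. Moreover, $(v^*,0)\in\Omega(S+\theta)$ if and only if $v^*\in K_\theta$.

*Proof.* At $(v^*,0)$ all sampled values of $g$ vanish, and so do their gradients in $v$. Together with the constraint in (4), this shows that $(v^*,0,y^*)$ satisfies (1).

Let $(v,w,y)$ be any solution of (1), and put $\varphi(v)=(\varphi_{K_{\theta_m}}(v))_m$. By (1) and convexity, $v$ minimizes $-w^\top\Gamma(\cdot)+y^\top\varphi(\cdot)$ on $\mathcal R$. Also, $y$ is optimal for the coordinator. Comparing with $v^*$ and with $y^*$ gives
$$-w^\top\Gamma v+y^\top\varphi(v)\le-w^\top\Gamma v^*,$$
$$w^\top\alpha(y)+y^\top\varphi(v)\ge w^\top\alpha(y^*)+y^{*\top}\varphi(v).$$
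Subtracting the first inequality from the second,
$$w^\top(\alpha(y)+\Gamma v)\ge w^\top(\alpha(y^*)+\Gamma v^*)+y^{*\top}\varphi(v)\ge y^{*\top}\varphi(v)\ge0 .$$
By (1), the left-hand side is the minimum of a linear function over $\mathcal W\ni0$. Hence it is zero. It follows that $\alpha(y)+\Gamma v\in\mathcal W^*$ and $y^{*\top}\varphi(v)=0$. The latter places $v$ in some $K_{\theta_m}$, and thus in $K$. So $(v,y)$ is feasible for (4), and
$$\|(v,w)\|^2+\rho(y)\ge\|v^*\|^2+\rho(y^*).$$
This proves the first claim.

If $v^*\in K_\theta$, appending a zero weight to $y^*$ gives a solution of (1) for $S+\theta$. If $v^*\notin K_\theta$, then $G_{S+\theta}=g(\cdot,\theta)$ near $(v^*,0)$. Moreover $\nabla\varphi_{K_\theta}(v^*)\ne0$, since $v^*$ does not minimize this convex function. As $v^*\in\operatorname{int}\mathcal R$ and all $f_i$ vanish at $w=0$, an agent controlling a coordinate of $v$ has a profitable deviation. ∎

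## IV. Proofs of the negative results

### A. Proof of Theorem 4

Fix $\delta\in(0,1/4]$ and let $I=\{\theta:1\le|\theta|\le1+\delta\}$. For a multisample $S$ from $I$, let $y(S)$ minimize
$$J_S(y)=2\Big(\sum_my_m\theta_m\Big)^2+\|y\|^2$$
over $\Delta$, and put $u(S)=\sum_my_m(S)\theta_m$. The number $u(S)$ will be the selected strategy of agent 1. We first construct a scenario set on which $u(S)$ reveals the sample.

For a nonempty finite multiset $A$ with mean $\bar\theta_A$, define
$$D_A=\sum_{a\in A}(a-\bar\theta_A)^2,\qquad R(A)=\frac{\bar\theta_A}{1+2D_A},$$
$$p_A(\theta)=\frac1{|A|}-2R(A)(\theta-\bar\theta_A)=\frac{1-2\sum_{a\in A}a(\theta-a)}{|A|(1+2D_A)} . \tag{5}$$
Call $A$ *full* if $p_A>0$ on $A$. The *core* of $S$ is the sub-multiset of scenarios with $y_m(S)>0$.

**Lemma 10.** (i) A sub-multiset $A$ is the core of $S$ if and only if $A$ is full and $p_A\le0$ on the remaining scenarios. In that case $u(S)=u(A)=R(A)$.

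(ii) If $S$ and $S'$ have the same length and differ by at most $r$ in each entry, then $|u(S)-u(S')|\le\omega(r):=r+\sqrt{8r}$.

*Proof.* (i) The optimality conditions are necessary and sufficient. They read $y_m=\max\{0,\mu-2u\theta_m\}$ for some $\mu$, with $u=\sum_m y_m\theta_m$. If $A$ is the support of $y$, then $\sum_m y_m=1$ gives $y_m=1/|A|-2u(\theta_m-\bar\theta_A)$ on $A$. Hence $u=\bar\theta_A-2uD_A$, that is, $u=R(A)$, and $\mu-2u\theta=p_A(\theta)$. Conversely, under the stated conditions, $y_m=\max\{0,p_A(\theta_m)\}$ satisfies the optimality conditions.

(ii) Since $|\theta|\le2$ on $I$, we have $|J_S-J_{S'}|\le8r$ on $\Delta$. Let $y'=y(S')$. Expanding $J_S$ around its minimizer gives
$$2\Big(\sum_my'_m\theta_m-u(S)\Big)^2\le J_S(y')-J_S(y(S))\le16r .$$
Finally, $|\sum_my'_m\theta_m-u(S')|\le r$. ∎

**Lemma 11.** Let $E\subset I$ be finite and algebraically independent over $\mathbb Q$. There is $\gamma(E)>0$ such that $|R(A)-R(A')|\ge\gamma(E)$ for every *set* $A\subseteq E$ with $|A|\ge2$ and every nonempty finite *multiset* $A'\ne A$ with elements in $E$.

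*Proof.* There are finitely many sets $A$, so fix one. Suppose that $R(A')=R(A)$. Then
$$\bar\theta_{A'}(1+2D_A)=\bar\theta_A(1+2D_{A'}).$$
By algebraic independence, this is an identity of polynomials in the elements of $E$. The terms of degree one show that $A'$ consists of $j$ copies of each element of $A$, for some $j$. Then $D_{A'}=jD_A$ and $D_A\neq0$, so the terms of degree three give $j=1$. Hence $A'=A$.

It remains to exclude $R(A'_k)\to R(A)$ along a sequence of distinct multisets. Pass to a subsequence in which each multiplicity is constant or tends to infinity. At least one tends to infinity.

If two of them do, then $D_{A'_k}\to\infty$ and $R(A'_k)\to0$. But $R(A)\ne0$ by algebraic independence.

If only the multiplicity of $e$ does, the limit is
$$\frac{e}{1+2\sum_{e'\ne e}n_{e'}(e'-e)^2},$$
where the $n_{e'}$ are the constant multiplicities. Equating this with $R(A)$ and comparing terms of degree one gives the identity $\bar\theta_A=e$. This is impossible since $|A|\ge2$. ∎

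Given a compact set $\Theta\subset I$, let $T_\theta$ be the closure of
$$\{u(S):\ S\text{ is a multisample from }\Theta\text{, of any length, containing }\theta\}.$$

**Lemma 12.** There are a compact set $\Theta\subset I$ and an atomless law $\mathbb P$ on it, giving probability $1/2$ to each sign, such that:

(i) $u(A)\ne u(A')$ for any two distinct full subsets $A,A'$ of $\Theta$;

(ii) if $A\subset\Theta$ is a full set with $|A|\ge2$, and $\theta\in\Theta\setminus A$ satisfies $p_A(\theta)>0$, then $u(A)\notin T_\theta$.

*Proof.* We use a nested construction in the manner of [19]. Stage $t$ consists of $2^t$ disjoint closed intervals of common radius $r_t\le 2^{-t}$. Their centres form an algebraically independent set $E_t$, and we require
$$\omega(r_t)\le\gamma_t/3,\qquad\gamma_t:=\gamma(E_t).$$
Stage 1 has one interval in each component of $I$. Each interval of stage $t$ contains two intervals of stage $t+1$. Algebraically independent tuples are dense, so at each stage we can choose the centres first and then a small enough radius.

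Let $\Theta$ be the intersection of all stages, and let $\mathbb P$ give mass $2^{-t}$ to each interval of stage $t$. A superscript $t$ denotes rounding to the centres of stage $t$. By Lemma 10(ii), for multisamples from $\Theta$ of every length,
$$|u(S)-u(S^t)|\le\gamma_t/3. \tag{6}$$

(i) If both sets are singletons, the claim follows from $u(\{\theta\})=\theta$. Otherwise, say $|A|\ge2$. For large $t$, rounding is injective on $A\cup A'$, and $A^t$ and $A'^t$ are full by continuity. Lemmas 10 and 11 give $|u(A^t)-u(A'^t)|\ge\gamma_t$. Now apply (6).

(ii) Fix $t$ so large that rounding is injective on $A\cup\{\theta\}$, the set $A^t$ is full, and $p_{A^t}(\theta^t)>0$. Let $S$ be any multisample containing $\theta$. Then $S^t$ contains $\theta^t\notin A^t$, so by Lemma 10(i) its core is not $A^t$. Lemma 11 gives $|u(S^t)-u(A^t)|\ge\gamma_t$. By (6), $|u(S)-u(A)|\ge\gamma_t/3$. This bound does not depend on $S$, so $u(A)\notin T_\theta$. ∎

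*The game.* Take $\Theta$ and $\mathbb P$ from Lemma 12. The three agents choose $v_1\in[-2,2]$, $v_2\in[0,2]$ and $w\in[-1,1]$. Let
$$h(u)=\big(u,\sqrt{1+u^2}\big),\qquad K_\theta=\operatorname{conv}h(T_\theta),$$
and set
$$f_1=f_2=v_1w,\qquad f_3=-v_1w,\qquad g(x,\theta)=\theta w+\varphi_{K_\theta}(v).$$
This has the form (3), with $\alpha_\theta=\theta$, $\Gamma v=-v_1$ and $\mathcal W^*=\{0\}$. Since $|u(S)|\le5/4$, each $K_\theta$ lies in the interior of the rectangle. By Lemma 10(ii), $T_\theta$ is Hausdorff continuous in $\theta$, so $g$ is jointly continuous. As $h$ parametrizes the graph of a strictly convex function,
$$h(u)\in K_\theta\iff u\in T_\theta. \tag{7}$$

Take $K=\{v:v_2\ge\sqrt{1+v_1^2}\}$ and $\rho(y)=\|y\|^2$. In (4) we must have $v_1=\sum_my_m\theta_m$, and the best choice of $v$ is then $h(v_1)$. The objective becomes $1+J_S(y)$, so (4) is solved by $v^*=h(u(S))$. By definition, $u(S)\in T_{\theta_m}$ for every $m$. Lemma 9 and (7) now give, for every multisample,
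$$\Phi(S)=(h(u(S)),0),\qquad V(\Phi(S))=\mathbb P\{\theta:u(S)\notin T_\theta\}. \tag{8}$$

*Part (i).* Almost surely the scenarios are distinct. Let $A$ be the core of $S$. By Lemma 10(i), removing a scenario outside $A$ leaves the core, and hence $\Phi$, unchanged. Removing a scenario of $A$ produces a different core, which changes $\Phi$ by Lemma 12(i). Thus the support samples are exactly the elements of $A$. Since $u(A)=u(S)$, they form a compression set.

*Part (ii).* Call $S$ *balanced* if $p_S>0$ on all of $I$. Let $S$ be balanced, with $M\ge2$ distinct scenarios. Then $S$ is its own core, so all its scenarios are support samples. By Lemma 12(ii) and (8), $V(\Phi(S))\ge\mathbb P(\Theta\setminus S)=1$.

By (5), $S$ is balanced if $\sum_m\theta_m(\theta-\theta_m)<1/2$ for all $\theta\in I$. A term of this sum is at most $2\delta$ if $\theta_m$ and $\theta$ have the same sign, and at most $-2$ otherwise. Hence $S$ is balanced if $M<1/(4\delta)$. It is also balanced if each sign occurs at least $M/4$ times. By Hoeffding's inequality, the latter fails with probability at most $2e^{-M/8}$.

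Choose $\delta$ so that $\sum_{M\ge1/(4\delta)}2e^{-M/8}\le\eta$. The union bound gives the first claim of (ii), and the Borel–Cantelli lemma gives the second.

*Part (iii).* Let $S'$ consist of $\theta$ together with $j$ copies of a positive scenario and $j$ copies of a negative one. Some weight vector has weighted mean zero and $\|y\|^2\le1/j$. Hence $2u(S')^2\le1/j$. Letting $j\to\infty$ shows that $0\in T_\theta$, that is, $(0,1)\in K_\theta$, for all $\theta$.

If $S$ contains both signs, choose $y\in\Delta$ with $\sum_my_m\theta_m=0$. Then $(x^\circ,y)$ solves (1). Since $g(x^\circ,\theta)=0$ for every $\theta$, we have $V(x^\circ)\le V_c(x^\circ)=0$. ∎

### B. Proof of Theorem 6

In the previous game the strategy itself records the sample. To reproduce compression sets, different samples must be able to yield the same strategy. We therefore store the record in the coordinator's weights, and use the strategy set of agent 2 to decode it.

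Below, $S$ and $T$ range over the subsets of $\Theta$ with at least two elements. We regard the simplex $\Delta_S$ on $S$ as a subset of $\mathbb R^H$, and evaluate $\rho$ on the coordinates in $S$. For vectors $a_\theta$ we write $a(y)=\sum_\theta y_\theta a_\theta$.

**Lemma 13.** There are $a_1,\dots,a_H\in\mathbb R^3$, weights $y^S\in\Delta_S$ and $\kappa>0$ such that the points $s^S=a(y^S)$ have the following properties.

(i) No $a_\theta$ lies in the convex hull of the points $s^T$.

(ii) If $y\in\Delta_S$ and $a(y)=\sum_T\nu_Ts^T$ for a probability vector $\nu$, then
$$\rho(y)\ge\rho(y^S)+\kappa(1-\nu_S).$$

*Proof.* Let $Q=2H$ and $\psi(s)=Q(s_1^2+s_2^2)-s_3$. With parameters $L>1$, $\tau\ge0$ and $b\in\mathbb R^H$ to be chosen, set
$$a_\theta=(t_\theta,\ \tau b_\theta,\ t_\theta^2),\qquad t_\theta=L^\theta .$$
Define $y^S$ as the solution of
$$\min_{y\in\Delta_S}\rho(y)\quad\text{subject to}\quad\psi(a(y))\le0. \tag{9}$$
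The uniform vector is the unconstrained minimizer of $\rho$. It is infeasible, because
$$Q\Big(\frac1{|S|}\sum_{\theta\in S}t_\theta\Big)^2\ge\frac Q{|S|^2}\sum_{\theta\in S}t_\theta^2>\frac1{|S|}\sum_{\theta\in S}t_\theta^2 .$$
The same computation gives $\psi(a_\theta)>0$.

We use the following fact twice. Suppose continuous convex constraint functions converge uniformly on a simplex, and the limit is negative somewhere. Then the constrained minimizers of $\rho$ converge to the minimizer for the limit constraint. Indeed, their limit points are feasible for the limit problem. Conversely, its strictly feasible points are eventually feasible, and they are dense in its feasible set.

First take $\tau=0$, and let $j=\max S$. As $L\to\infty$,
$$\psi(a(y))/t_j^2\to Qy_j^2-y_j\quad\text{uniformly on }\Delta_S .$$
The limit constraint is $y_j\le1/Q$, and it is strictly feasible since $|S|\ge2$. It excludes the uniform vector, so the limit minimizer has $y_j=1/Q$. By symmetry and strict convexity, its other coordinates in $S$ are equal, and hence positive. Fix $L$ so large that, for every $S$, problem (9) is strictly feasible and $y^S$ has support exactly $S$.

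The vectors $y^S$ are now distinct. Choose $b$ so that the numbers $b^\top y^S$ are distinct. For small $\tau>0$, strict feasibility and this distinctness both persist. Fix such a $\tau$. Then the second coordinates $s^S_2=\tau b^\top y^S$ are distinct.

Since $\psi$ is convex, $\psi(s^T)\le0$ and $\psi(a_\theta)>0$, part (i) follows.

By strict feasibility, (9) has a Lagrange multiplier $\lambda_S$. It is positive because the uniform vector is infeasible, and therefore $\psi(s^S)=0$. Differentiating the Lagrangian along the segment from $y^S$ to $y\in\Delta_S$, and using the convexity of $\rho$, gives
$$\rho(y)-\rho(y^S)\ge-\lambda_S\nabla\psi(s^S)^\top(a(y)-s^S). \tag{10}$$
For $T\ne S$, expanding the identity $\psi(s^T)=\psi(s^S)$ gives
$$-\nabla\psi(s^S)^\top(s^T-s^S)=Q\big[(s^T_1-s^S_1)^2+(s^T_2-s^S_2)^2\big]>0 .$$
Let $\kappa$ be the minimum, over $S\ne T$, of $\lambda_S$ times this quantity. Substituting $a(y)=\sum_T\nu_Ts^T$ in (10) proves (ii). ∎

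*The game.* Choose $r_0\in(0,1)$ with $4r_0^2\le\kappa$. Assign to the labels distinct points $v^\ell$ on the circle of radius $r_0$ centred at the origin of $\mathbb R^2$. Put $q^T=(s^T,v^{\mathcal L(T)},1)\in\mathbb R^6$. Consider the two-agent game (3) with
$$\mathcal R=[-1,1]^2,\qquad\mathcal W=\{w\in[-1,1]^6:\ w^\top q^T\ge0\ \ \forall T\},$$
$$\alpha_\theta=(a_\theta,0,0,1),\qquad\Gamma v=(0,0,0,v,0),$$
$$K_\theta=\operatorname{conv}\big(\{0\}\cup\{v^\ell:\theta\in\Theta_\ell\}\big).$$
To have $n=6$, give agent 1 four further coordinates fixed at zero. Let $x^\ell=(v^\ell,0)$. Points of the circle are extreme points of the disc, so
$$v^\ell\in K_\theta\iff\theta\in\Theta_\ell. \tag{11}$$

By Farkas' lemma, $\mathcal W^*$ is the cone generated by the $q^T$. With $K=\mathbb R^2$, the constraint in (4) therefore says that, for some probability vector $\nu$,
$$a(y)=\sum_T\nu_Ts^T,\qquad v=\sum_T\nu_Tv^{\mathcal L(T)} .$$
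Let $v^*=v^{\mathcal L(S)}$. The pair $(v^*,y^S)$ is feasible. For any feasible pair,
$$\|v\|^2\ge r_0^2+2v^{*\top}(v-v^*)\ge r_0^2-4r_0^2(1-\nu_S).$$
Adding Lemma 13(ii) and using $4r_0^2\le\kappa$ shows that $(v^*,y^S)$ solves (4). Since $S\subseteq\Theta_{\mathcal L(S)}$, (11) gives $v^*\in K_\theta$ for all $\theta\in S$. Lemma 9 and (11) now prove (i) and (ii).

Finally, suppose that $\Phi_\rho(\{\theta\})$ had $w=0$. Then (1) would give $(a_\theta,v,1)\in\mathcal W^*$, contradicting Lemma 13(i). This proves (iii). ∎

### C. Proof of Corollary 7

Let $\mathbb P$ be uniform on $\{1,\dots,H\}$. The $M$ scenarios are distinct with probability at least $1-M^2/H$. In both parts, the labels are the subsets of $\Theta$ with at least two elements.

(i) Apply Theorem 6 with $\mathcal L(S)=S$ and $\Theta_S=S$. For distinct scenarios, $V=1-M/H$. Take $H$ large.

(ii) Fix $\zeta>0$ and let $\pi_k=\max\{0,1-\varepsilon(k)-\zeta\}$. For $2\le|B|<M$, let $\Theta_B$ contain $B$, and let it contain each other scenario with probability $\pi_{|B|}$. All these choices are independent. For $|B|\ge M$, let $\Theta_B=\Theta$.

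Call an $M$-element set $S$ *captured* if $S\subseteq\Theta_B$ for some $B\subsetneq S$ with $|B|\ge2$. For a captured set, let $\mathcal L(S)$ be the first such $B$ in a fixed order. For all other sets, let $\mathcal L(S)=S$.

By independence, each $M$-element set is captured with probability at least $1-e^{-\beta'}$, where
$$\beta'=\sum_{k=2}^{M-1}\binom Mk\pi_k^{M-k}.$$
Let $H\ge2M/\zeta$. By Hoeffding's inequality and the union bound,
$$|\Theta_B|<(\pi_{|B|}+\zeta)H\quad\text{whenever }2\le|B|<M, \tag{12}$$
except with probability at most $H^Me^{-\zeta^2H/2}$. For large $H$, some realization therefore satisfies (12) and captures a fraction at least $1-e^{-\beta'}-H^Me^{-\zeta^2H/2}$ of the $M$-element sets. Apply Theorem 6 to this rule.

Let $S$ be captured, with $\mathcal L(S)=B$. Its only compression sets are $B$ and $S$, so $d^*=|B|$. Necessarily $\pi_{|B|}>0$, and (12) gives
$$V(\Phi_\rho(S))=1-|\Theta_B|/H>\varepsilon(d^*).$$
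As $\beta'\to\beta_\varepsilon$ when $\zeta\to0$, the claim follows by taking $\zeta$ small and then $H$ large. ∎

## V. Games with an *a priori* certificate

We now prove Theorem 8. Subtract $\chi^g\|x\|^2/2$ from $g$ and add it to each $f_i$. This changes neither the agents' costs, nor $Z(S)$, nor $V_c$. We may thus assume that each $g(\cdot,\theta)$ is convex and that $F$ is monotone with constant $\chi^f+\chi^g$.

Write $\mathbf g(x)=(g(x,\theta_m))_m$, and let $X(S)$ be the projection of $Z(S)$ on the $x$-coordinates. For $(x,y)\in Z(S)$ and $x'\in\mathcal X$, (1) and convexity give
$$\begin{aligned}0&\le(x'-x)^\top\Big(F(x)+\sum_my_m\nabla g(x,\theta_m)\Big)\\&\le(x'-x)^\top F(x)+y^\top\mathbf g(x')-G_S(x).\end{aligned}\tag{13}$$
If also $(x',y')\in Z(S)$, adding (13) to its counterpart yields
$$\begin{aligned}0\le{}&-(F(x)-F(x'))^\top(x-x')\\&+[y^\top\mathbf g(x')-G_S(x')]+[y'^\top\mathbf g(x)-G_S(x)].\end{aligned}\tag{14}$$
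All three terms are nonpositive. Hence they vanish, and (13) holds with equalities. This has three consequences.

- (a) A scenario with positive weight in some solution attains $G_S$ throughout $X(S)$.
- (b) $G_S$ is affine on $X(S)$.
- (c) $X(S)$ is a single point if $F$ is strongly monotone.

Let $\Psi_c(S)$ be the Euclidean projection of $c\in\mathbb R^{nN}$ onto $X(S)$. The next lemma combines three classical tools: Tikhonov regularization, Carathéodory's theorem, and the compression argument of [10].

**Lemma 14.** For each fixed $c$,
$$\mathbb P^M\{V_c(\Psi_c(S))>\epsilon\}\le\binom M{nN+1}(1-\epsilon)^{M-nN-1}.$$

*Proof.* For $\tau>0$, replace $F(x)$ by $F(x)+\tau(x-c)$ in (1). By (c), the solutions have a unique $x$-component $x_\tau(S)$. The computation leading to (14) gives
$$(x_\tau(S)-c)^\top(x_\tau(S)-x)\le0\qquad\text{for all }x\in X(S).$$
Thus $\|x_\tau(S)-c\|\le\|x-c\|$ for all such $x$. As $\tau\to0$, limit points of the regularized solutions satisfy (1). It follows that $x_\tau(S)\to\Psi_c(S)$.

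By Carathéodory's theorem, the weighted gradient in the regularized version of (1) is a convex combination of the gradients of at most $nN+1$ maximizing scenarios. Hence $x_\tau(S)=x_\tau(S_B)$ for some index set $B$ of size $nN+1$, where $S_B$ is the corresponding sublist. One such $B$ recurs along a sequence $\tau\to0$. For this $B$ we have $\Psi_c(S)=\Psi_c(S_B)$.

Now fix $B$, condition on $S_B$, and let $x=\Psi_c(S_B)$. If $\mathbb P\{g(x,\theta)>G_S(x)\}>\epsilon$, then every other scenario lies in
$$\big\{\theta':\ \mathbb P\{\theta:g(x,\theta)>g(x,\theta')\}>\epsilon\big\}.$$
This set has probability at most $1-\epsilon$. A union bound over $B$ completes the proof. ∎

*Proof of Theorem 8.* If $Z(S)$ is a Cartesian product of a set of strategies and a set of weights, then $\Phi_\rho(S)=\Psi_0(S)$.

(i) If $\chi^f+\chi^g>0$, then $Z(S)$ is such a product by (c). If $F=\nabla P$, then $Z(S)$ is the set of saddle points of the convex–concave function $P(x)+y^\top\mathbf g(x)$, which is again a product. Apply Lemma 14 and $V\le V_c$.

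(ii) Suppose first that $X(S)$ has nonempty interior in $\mathbb R^2$. Let $A$ be the set of indices with positive weight in some solution. By (a), the functions $g(\cdot,\theta_m)$, $m\in A$, coincide on $X(S)$. Since $X(S)$ is the closure of its interior, so do their gradients. Every weight vector supported on $A$ therefore solves (1) at every point of $X(S)$. Thus $Z(S)$ is a product, and $\Phi_\rho(S)=\Psi_0(S)$. The same conclusion holds if $X(S)$ is a point.

Otherwise $X(S)$ is a segment with endpoints $x^-\neq x^+$. By (b) and the convexity of $g$, a scenario that exceeds $G_S$ at a point of the segment does so at an endpoint. Hence
$$V_c(\Phi_\rho(S))\le V_c(x^-)+V_c(x^+).$$
Let $\mathcal X$ lie in the ball of radius $r>0$ about the origin, and let $e$ be the unit vector pointing from $x^-$ to $x^+$. One of the four centres $(\pm2r,0)$, $(0,\pm2r)$ satisfies $c^\top e\ge\sqrt2\,r>x^\top e$ for all $x\in\mathcal X$. For that centre, $\Psi_c(S)=x^+$. The same argument applies to $x^-$.

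In every case, $V(\Phi_\rho(S))\le2\max_cV_c(\Psi_c(S))$, where $c$ ranges over these four centres and the origin. Apply Lemma 14 to each of them with $\epsilon/2$. ∎

Lemma 14 with $c=0$ also shows how to avoid the failure. If the weights are omitted from the tie-break, the bound of Theorem 8(i) holds for every game satisfying Assumption 1. By Corollary 7(i), multiplying $\|y\|^2$ by a small positive constant does not suffice.

## VI. Case study: a bilinear game

The counting step in the proof of [1, Thm. 9] already fails in a bilinear game. Let $v\in[-2,2]$, $w\in[-1,1]$ and $\theta\in[-1,1]$, with
$$f_1=vw,\qquad f_2=-vw,\qquad g=\theta w .$$
The solutions of (1) are $w=0$, $v=\sum_my_m\theta_m$, with $y\in\Delta$ arbitrary. As in Lemma 10, when all selected weights are positive, $\Phi$ returns
$$v=\frac{\sum_m\theta_m}{M+M\sum_m\theta_m^2-(\sum_m\theta_m)^2}.$$
A sufficient condition for positivity is $|\sum_m\theta_m|\le\sum_m\theta_m^2$. It holds for $S=(-1,-\tfrac12,\tfrac14,\tfrac12,1)$ and for each of its four-element sublists. The selected strategies are as follows.

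| Scenario removed | none | $-1$ | $-1/2$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|---|---|---|
| Selected $v$ | $1/71$ | $20/139$ | $12/203$ | $0$ | $-4/211$ | $-12/155$ |

All five scenarios are support samples, although $(n+1)N=4$. By continuity, this persists in a neighbourhood of $S$. Yet the two scenarios $\pm1$ suffice for $(1/71,0)$ to be an equilibrium.

In this game no harm results, since $g$ vanishes at $w=0$ and so $V=0$. The third variable in Theorem 4 places the possible values of the selected strategy on a strictly convex curve. There, a convex cost can accept any prescribed closed set of them and reject the rest.

## VII. Concluding remarks

We have shown that a tie-break involving the coordinator's weights can destroy the generalization of Nash equilibria in monotone scenario games. For the selection of [1], no *a priori* certificate holds in general with three decision variables, even under non-degeneracy, whereas one always holds with two. In a larger fixed dimension the selection reproduces arbitrary finite learning rules on samples of two or more distinct scenarios, so the *a posteriori* certificate is essentially the best available in terms of compression size. Our proof of universality uses eight free decision variables; the smallest number that suffices remains open.
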